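# Your Teacher May Never Settle: Step-wise Optimal Self-Distillation at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation repeatedly refits a model to a weighted mixture of the ground-truth targets and the previous model's predictions. For kernel ridge regression, Borup and Andersen derived the weight that minimizes the validation error at each step, and observed in an example that the procedure reaches an equilibrium. We ask what it does in the long run. For the high-dimensional isotropic linear model we give the exact answer for every aspect ratio, noise level and ridge penalty. Up to an explicit critical penalty, the models converge to the Bayes predictor. Beyond it they reach a false equilibrium: the weight converges to the edge of stability and the risk to an explicit suboptimal value, but the models oscillate forever around a ridge regression. We extend these results to general spectra and show that some condition on the spectrum is needed. Finally, for almost any linear regression training set, we construct two validation points that make the procedure chaotic with all weights in $(3/4,1)$.

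## 1 Introduction

In self-distillation, a trained model becomes the teacher of a new copy of itself (Furlanello et al., 2018). The student sees the original targets with weight $\alpha$ and the teacher's predictions with weight $1-\alpha$, and then teaches the next student.

Borup and Andersen (2021) studied this procedure for kernel ridge regression with penalty $\lambda$. They proved that infinitely many steps with a fixed $\alpha\in(0,1]$ give ridge regression with penalty $\lambda/\alpha$. They also gave an algorithm that chooses the best $\alpha\in\mathbb R$ anew at every step. In their illustrative example, its weights stop moving almost at once.

Taken together, these results suggest that infinitely many *optimal* steps should tune the penalty automatically. If $\lambda_\star$ is the best penalty, the weights ought to approach $\lambda/\lambda_\star$. We show that in the isotropic linear model the limit is instead

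$$\min\{\lambda/\lambda_\star,\ 2+\lambda/d_+\},$$

where $d_+$ is the top of the kernel spectrum. When the second term is smaller, the weight and the validation error both level off while the model keeps changing.

## 2 Related Work

Mobahi et al. (2020) showed that self-distillation without ground-truth targets amplifies regularization until the solution collapses. Borup and Andersen (2021) added the targets and introduced the algorithm studied here. Das and Sanghavi (2023) analysed the gain from one step with an unconstrained weight.

Pareek et al. (2024) and Lecoiu et al. (2026) determine what several steps can achieve when their parameters are chosen *jointly*. The latter prove optimality among spectral shrinkage estimators. These results concern the best schedule, whereas ours concern the schedule that the step-wise rule produces.

The closest work is Dang et al. (2026), who obtain the exact high-dimensional risk after one optimal step. For several steps, they prove that the risk is monotone in a different scheme, where the mixed labels replace the ground truth. They contrast it with the scheme anchored to the ground truth, which is ours and for which monotonicity can fail. To our knowledge, neither convergence nor a limiting risk has been established for the anchored scheme with optimal weights.

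Several ideas below have precedents elsewhere. Using symmetry to compare iterates two steps apart goes back to the analysis of steepest descent by Akaike (1959) and Forsythe (1968); see Pronzato et al. (2001) for Hilbert spaces. Concentration at a spectral edge resembles condensation in the model of Kingman (1978). The term *edge of stability* is from Cohen et al. (2021). The rational map in Section 5 is a classical Lattès map (Milnor, 2006), and our contribution there is its realization by self-distillation.

**Our Contributions.** We show that

- in the isotropic linear model, the weights and risks converge to explicit limits for all parameter values, while the models converge only up to a sharp threshold;
- in every well-specified kernel model, the procedure converges monotonically to the Bayes predictor if $\lambda\le2\lambda_\star$, and the constant $2$ is optimal;
- on a finite validation set the procedure can be chaotic, even with weights restricted to $[0,1]$.

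All proofs are in Appendix A.

**Notation.** Vectors and matrices are bold. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. From Section 4.2 on, $\mathbb E$, $\mathrm{Var}$, and unsubscripted norms and inner products of functions refer to the probability measure $\pi$ defined there.

## 3 Problem Setup

### 3.1 Step-wise Optimal Self-Distillation

Let $(\mathbf X,\mathbf y)$ be $n$ training examples, $\kappa$ a kernel, $\mathbf K=\kappa(\mathbf X,\mathbf X)$ and $\lambda>0$. The first model is kernel ridge regression on $\mathbf y$. For $\tau\geq2$, model $\tau$ is kernel ridge regression on $\alpha_\tau\mathbf y+(1-\alpha_\tau)\mathbf y^{(\tau-1)}$, where $\mathbf y^{(\tau-1)}$ contains the training predictions of model $\tau-1$.

Model $\tau$ therefore predicts $\kappa(\mathbf x,\mathbf X)^\top\psi_\tau(\mathbf K)\mathbf y$ for a scalar *filter* $\psi_\tau$. Writing $g_\nu(d)=1/(d+\nu)$ for the ridge filter with penalty $\nu$, we have

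$$\psi_1=g_\lambda,\qquad \psi_{\tau+1}(d)=\frac{\alpha_{\tau+1}+(1-\alpha_{\tau+1})\,d\,\psi_\tau(d)}{d+\lambda}.\tag{1}$$

The *step-wise optimal* procedure, Algorithm 1 of Borup and Andersen (2021), chooses $\alpha_{\tau+1}\in\mathbb R$ to minimize the mean squared validation error of model $\tau+1$.

### 3.2 Well-Specified Models

Suppose the regression function is a centred Gaussian process with covariance $\kappa$, observed with Gaussian noise of variance $\lambda_\star>0$. The Bayes predictor then has filter $g_\star=g_{\lambda_\star}$. For a fixed design, the expected excess test error of a filter is

$$\mathcal E(\psi)=\|\psi-g_\star\|_\mu^2.\tag{2}$$

Here $\mu$ puts mass $(d_i+\lambda_\star)\,\mathbb E_{\mathbf x}(\mathbf v_i^\top\kappa(\mathbf x,\mathbf X))^2$ at $d_i$, for each eigenpair $(d_i,\mathbf v_i)$ of $\mathbf K$. Zero eigenvalues get no mass.

In Section 4, $\mu$ is any nonzero finite measure on $(0,\infty)$ with bounded support, and $d_+=\sup\operatorname{supp}\mu$. Each weight in (1) minimizes (2), and $\mathcal E_\tau=\mathcal E(\psi_\tau)$. We exclude $\lambda=\lambda_\star$, where all weights equal one.

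Our main example is the *isotropic model*. Inputs are $N(0,\mathbf I_p)$, and targets are $\mathbf x^\top\boldsymbol\theta$ plus $N(0,\sigma^2)$ noise, with $\boldsymbol\theta\sim N(0,r^2\mathbf I_p/p)$ and $r,\sigma>0$. The kernel is $\mathbf x^\top\mathbf x'/n$, and $p/n\to\gamma\in(0,\infty)$. Set

$$\lambda_\star=\frac{\gamma\sigma^2}{r^2},\qquad d_\pm=(1\pm\sqrt\gamma)^2,\qquad \mu(\mathrm dd)=r^2(d+\lambda_\star)\frac{\sqrt{(d_+-d)(d-d_-)}}{2\pi\gamma}\,\mathrm dd\quad\text{on }[d_-,d_+].\tag{3}$$

**Proposition 3.1.** *Run the step-wise optimal procedure on a sample from the isotropic model, with an independent validation sample whose size tends to infinity. For each fixed $\tau$, as $n\to\infty$, its weight and excess test error converge in probability to the $\alpha_\tau$ and $\mathcal E_\tau$ defined by (1)–(3).*

Thus, for the isotropic model, we let $n\to\infty$ first and $\tau\to\infty$ second.

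## 4 Main Results

We first state the answer for the isotropic model, and then the general results from which it follows.

### 4.1 Infinitely Many Optimal Steps

**Theorem 4.1.** *Let $\mu$ be given by (3), with any $\gamma,r,\sigma$, and let $\lambda\neq\lambda_\star$. Define*

$$\nu=\max\Big\{\lambda_\star,\ \frac{\lambda d_+}{\lambda+2d_+}\Big\}.$$

*Then, as $\tau\to\infty$,*

$$\begin{aligned}
\alpha_\tau&\to\lambda/\nu=\min\{\lambda/\lambda_\star,\ 2+\lambda/d_+\},\\
\mathcal E_\tau&\to\langle g_\star-g_\nu,\ g_\star-g_\lambda\rangle_\mu,\\
\tfrac12(\psi_\tau+\psi_{\tau+1})&\to g_\nu\quad\text{in }L^2(\mu),\\
\|\psi_{\tau+1}-\psi_\tau\|_\mu^2&\to4\langle g_\star-g_\nu,\ g_\nu-g_\lambda\rangle_\mu.
\end{aligned}\tag{4}$$

*In particular, the models converge in $L^2(\mu)$ if and only if $\lambda(d_+-\lambda_\star)\le2\lambda_\star d_+$. In that case their limit is the Bayes predictor.*

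Above the threshold we have $\lambda_\star<\nu<\lambda$, so both inner products in (4) are positive. The limiting weight then does not depend on the noise level. It is the value at which the multiplier $(1-\alpha)d/(d+\lambda)$ in (1) equals $-1$ at $d=d_+$.

The limiting risk splits as

$$\lim_{\tau\to\infty}\mathcal E_\tau=\mathcal E(g_\nu)+\tfrac14\lim_{\tau\to\infty}\|\psi_{\tau+1}-\psi_\tau\|_\mu^2.$$

Averaging two consecutive models removes the second term. So does freezing the weight at its limit, since (1) then converges to $g_\nu$ by dominated convergence. Above the threshold, continuing to optimize the weight is therefore strictly worse in the long run than fixing it at its own limiting value.

### 4.2 A Normal Form

For general $\mu$, define

$$h=g_\star-g_\lambda,\qquad \pi=\frac{h^2\mu}{\|h\|_\mu^2},\qquad T(d)=\Big(\frac\lambda{\lambda_\star}-1\Big)\frac d{d+\lambda},\qquad T_+=T(d_+).$$

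Note that $T_+>1$ exactly when $\nu>\lambda_\star$. Let $e_\tau=(g_\star-\psi_\tau)/h$ be the relative error and $R_\tau=\mathcal E_\tau/\mathcal E_1$ the relative risk. Write $\alpha_\tau=1+(\lambda/\lambda_\star-1)t_\tau$.

**Lemma 4.2.** *The optimal weights are unique and bounded, and*

$$e_1=1,\qquad w_\tau=1+Te_\tau,\qquad t_{\tau+1}=\frac{\mathbb Ew_\tau}{\|w_\tau\|^2},\qquad e_{\tau+1}=1-t_{\tau+1}w_\tau,\tag{5}$$

*with $\inf_\tau\|w_\tau\|>0$. Moreover, $R_\tau=\|e_\tau\|^2=\mathbb Ee_\tau\le1$, and for $\tau\ge2$,*

$$\langle w_\tau,e_{\tau-1}\rangle=R_{\tau-1}-R_\tau,\tag{6}$$

$$\|e_{\tau+1}-e_{\tau-1}\|^2=R_{\tau+1}-R_{\tau-1}-2t_{\tau+1}(R_\tau-R_{\tau-1}).\tag{7}$$

The normalized procedure thus depends only on the law of $T$ under $\pi$.

### 4.3 Convergence to the Bayes Predictor

Let $\rho=\sup\{\langle f,Tf\rangle:\ \mathbb Ef=0,\ \|f\|\le1\}$, so that $\rho\le\max\{T_+,0\}$.

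**Theorem 4.3.** *For any $\mu$ with $\rho\le1$, the risk $\mathcal E_\tau$ tends to zero, decreasing strictly while it is positive, and $\alpha_\tau\to\lambda/\lambda_\star$. If $\rho<1$, the risk decays geometrically. In particular, this holds whenever $\lambda\le2\lambda_\star$.*

The theorem includes every finite design. The constant $2$ cannot be increased, since the critical ratio $\lambda/\lambda_\star$ in Theorem 4.1 tends to $2$ as $\lambda_\star\to0$.

### 4.4 The False Equilibrium

Above the threshold, only one limiting weight and one limiting risk are possible.

**Theorem 4.4.** *Suppose $T_+>1$ and $\mu$ has no atom at $d_+$. Then $\psi_\tau$ does not converge in $L^2(\mu)$. If either $\alpha_\tau$ or $\mathcal E_\tau$ converges, then all of (4) holds, and $\psi_\tau\to g_\nu$ uniformly on $(0,d]$ for every $d<d_+$.*

The oscillation keeps its size while concentrating on eigenvalues ever closer to $d_+$. It remains to prove that the risk converges, although it need not be monotone.

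**Theorem 4.5.** *Let $\lambda>\lambda_\star$. Then $\mathcal E_\tau$ converges in each of the following cases:*

1. *$\mathrm{Var}\,T\le\frac7{20}(1+\mathbb ET)$, which holds for every $\mu$ if $T_+\le3/2$;*
2. *$\mu$ is given by (3).*

Theorem 4.1 follows from Theorem 4.3 when $T_+\le1$, and from Theorems 4.4 and 4.5 otherwise. In the same way, (4) holds for every $\mu$ with no atom at $d_+$ and $T_+\le3/2$. Some assumption of this kind is needed.

**Proposition 4.6.** *There are $\lambda>\lambda_\star$ and a measure $\mu$ with a density such that $\psi_{\tau+4}=\psi_\tau$ for all $\tau$, while $\mathcal E_2<\mathcal E_1$.*

In this example, every fourth step returns exactly to the undistilled model.

### 4.5 Illustrative Example

Take the isotropic model with $\gamma=1$ and $r=\sigma$. Then $\lambda_\star=1$, $d_+=4$, and the critical penalty is $8/3$. For $\lambda=16$, equation (4) and the computation in Appendix A.5 give

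$$R_2=\tfrac1{10},\qquad R_3=\tfrac{17}{89}\approx0.19,\qquad R_\tau\to6\sqrt2-8\approx0.49,\qquad\alpha_\tau\to6.$$

One step removes $90\%$ of the excess risk. Infinitely many further optimal steps multiply what remains by almost five. In the limit, consecutive models differ in mean square by about $0.97\,\mathcal E_1$, although their test errors agree.

## 5 Chaos on a Finite Validation Set

The oscillation in Section 4 involves weights above one, so clipping the weights to $[0,1]$ might be expected to ensure an equilibrium. It does not. We now drop all probabilistic assumptions and run the procedure of Section 3.1 on a finite validation set.

**Theorem 5.1.** *Let $\kappa(\mathbf x,\mathbf x')=\mathbf x^\top\mathbf x'$ and $\lambda>0$. Suppose $\mathbf y$ has nonzero components along two eigenvectors of $\mathbf K$ with distinct positive eigenvalues. Then there is a validation set of two points for which:*

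1. *every optimal weight lies in $(3/4,1)$;*
2. *the validation predictions at steps $3,5,7,\dots$ lie on an arc, on which two distillation steps act as a map topologically conjugate to the tent map $u\mapsto1-|1-2u|$;*
3. *the weights and the validation errors each have infinitely many accumulation points.*

Clipping never takes effect here, and the procedure approaches neither an equilibrium nor a cycle.

## 6 Conclusion

In the isotropic model, step-wise optimal self-distillation repairs every penalty that is too small, and repairs penalties that are too large up to an explicit threshold. Beyond the threshold, the weight converges to the edge of stability and the models alternate around a ridge regression, at a cost in risk that we computed exactly. Stable weights and validation errors therefore do not show that the model has converged.

### 6.1 Future Research Directions

We have not characterized all spectra for which the risk converges, nor exchanged the limits in $n$ and $\tau$ above the threshold. The validation set in Theorem 5.1 is specially constructed, and it is open how often chaos occurs with sampled validation data.

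## A Proofs

We use two standard facts (Bai and Silverstein, 2010, Chapter 3). First, in the isotropic model, the spectral distribution of $\mathbf X^\top\mathbf X/n$ converges weakly, almost surely, to the Marchenko–Pastur law. This law has density $\sqrt{(d_+-d)(d-d_-)}/(2\pi\gamma d)$, with any remaining mass at zero.

Second, for $a>b>0$, consider the law on $[s_-,s_+]$, where $s_\pm=(\sqrt a\pm\sqrt b)^2$, with density proportional to $\sqrt{(s_+-s)(s-s_-)}/s$. Its first four moments are

$$a,\quad a(a+b),\quad a(a^2+3ab+b^2),\quad a(a^3+6a^2b+6ab^2+b^3).\tag{8}$$

### A.1 Proof of Proposition 3.1

All filters reachable by step $\tau$ lie in the finite-dimensional space $\mathcal V=\operatorname{span}\{g_\lambda^j:1\le j\le\tau\}$. Fix $\psi\in\mathcal V$ and put $\boldsymbol\theta_\psi=\mathbf X^\top\psi(\mathbf K)\mathbf y/n$. The posterior mean $\bar{\boldsymbol\theta}$ has filter $g_{\lambda_n}$, where $\lambda_n=p\sigma^2/(nr^2)\to\lambda_\star$.

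Given $\mathbf X$, the vector $\mathbf y$ is centred Gaussian with covariance $(r^2n/p)(\mathbf K+\lambda_n\mathbf I)$. Hence

$$\|\boldsymbol\theta_\psi-\bar{\boldsymbol\theta}\|_2^2=\frac{r^2}p\sum_i d_i(d_i+\lambda_n)\big(\psi(d_i)-g_{\lambda_n}(d_i)\big)^2Z_i^2$$

with independent standard normal $Z_i$. The coefficient of $Z_i^2$ is a bounded continuous function of $d_i$, which vanishes at zero and converges uniformly as $\lambda_n\to\lambda_\star$. The conditional variance is $O(1/n)$, so the expression tends in probability to $\mathcal E(\psi)$.

Given the training data, $\boldsymbol\theta-\bar{\boldsymbol\theta}$ is centred with covariance at most $r^2\mathbf I/p$. The cross term therefore vanishes in probability, and

$$\|\boldsymbol\theta_\psi-\boldsymbol\theta\|_2^2-\|\bar{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\to\mathcal E(\psi).$$

Given $\boldsymbol\theta$ and the training data, the error on $m$ validation points is distributed as $(\sigma^2+\|\boldsymbol\theta_\psi-\boldsymbol\theta\|_2^2)\chi_m^2/m$. Up to a term independent of $\psi$, it thus tends in probability to $\mathcal E(\psi)$ as well.

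The test and validation errors are quadratic polynomials on $\mathcal V$, so their coefficients converge after this centring. Each step of the procedure is a rational function of the validation coefficients and the previous filter. Its denominator has a nonzero limit by Lemma 4.2, and induction completes the proof. ∎

### A.2 Proof of Lemma 4.2

Let $k=\lambda/\lambda_\star-1$, so that $h=k\lambda_\star/((d+\lambda)(d+\lambda_\star))$. Substituting $\psi_\tau=g_\star-he_\tau$ in (1) gives

$$\psi_{\tau+1}-g_\lambda=(\alpha_{\tau+1}-1)\frac{1-d\psi_\tau}{d+\lambda}=t_{\tau+1}h(1+Te_\tau).$$

Thus $e_{\tau+1}=1-t_{\tau+1}w_\tau$, and minimizing the risk means projecting $1$ onto the span of $w_\tau$. In particular, $e_{\tau+1}\perp w_\tau$ and $\|e_{\tau+1}\|^2=\mathbb Ee_{\tau+1}\le1$.

If $k<0$, then $\|w_\tau\|\ge1-|k|>0$. If $k>0$, then $\langle w_\tau,e_\tau\rangle\ge\|e_\tau\|^2$, so

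$$\|w_\tau\|\ge\max\{\|e_\tau\|,\ 1-T_+\|e_\tau\|\}\ge\frac1{1+T_+}.$$

This proves uniqueness and (5). Boundedness follows from $|t_{\tau+1}|\le1/\|w_\tau\|$.

The relation $e_\tau\perp w_{\tau-1}$ reads $\langle Te_\tau,e_{\tau-1}\rangle=-R_\tau$, which gives (6). Therefore $\langle e_{\tau+1},e_{\tau-1}\rangle=R_{\tau-1}-t_{\tau+1}(R_{\tau-1}-R_\tau)$, and (7) follows. ∎

If some $R_\tau=0$, then all later errors vanish and all later $t_j$ equal one. In A.3 and A.5 we may therefore assume $R_\tau>0$ for all $\tau$. Write $f^\circ=f-\mathbb Ef$ and $c_\tau=\sqrt{(1-R_\tau)/R_\tau}$. Lemma 4.2 gives

$$R_\tau^{-1}=1+c_\tau^2,\qquad\|e_\tau^\circ\|=R_\tau c_\tau,\qquad c_{\tau+1}\|w_\tau^\circ\|=|\mathbb Ew_\tau|,\qquad\|w_\tau^\circ\|>0.\tag{9}$$

### A.3 Proof of Theorem 4.3

If $\lambda<\lambda_\star$, comparison with the choice $t_{\tau+1}=1$ gives $R_{\tau+1}\le\|Te_\tau\|^2\le(1-\lambda/\lambda_\star)^2R_\tau$.

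Otherwise $T\ge0$. Put $G=\|w_\tau^\circ\|$. The Cauchy–Schwarz inequality for the form $\langle\cdot,T\cdot\rangle$ gives

$$G^4=\langle w_\tau^\circ,Te_\tau\rangle^2\le\rho G^2\langle e_\tau,Te_\tau\rangle.$$

In particular, $\rho>0$. By (9),

$$\langle e_\tau,Te_\tau\rangle=R_\tau(\mathbb Ew_\tau-1)+\langle e_\tau^\circ,w_\tau^\circ\rangle\le R_\tau(\mathbb Ew_\tau-1+Gc_\tau).$$

Combining the two bounds,

$$c_{\tau+1}\ge\frac{\mathbb Ew_\tau}G\ge\frac1G+\frac G{\rho R_\tau}-c_\tau\ge2\sqrt{\frac{1+c_\tau^2}\rho}-c_\tau.$$

For $\rho\le1$, this shows that $c_\tau$ increases strictly and has no finite limit. For $\rho<1$, it gives $c_{\tau+1}\ge(2\rho^{-1/2}-1)c_\tau$, hence geometric decay of $R_\tau$.

In all cases $e_\tau\to0$, so $w_\tau\to1$ and $t_\tau\to1$. Finally, $\lambda\le2\lambda_\star$ implies $T_+<1$. ∎

### A.4 Proof of Theorem 4.4

Under the hypotheses, $0<T<T_+$ almost surely, and $T_+$ is an accumulation point of the support of the law of $T$.

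**Step 1: if $t_\tau t_{\tau+1}\to P$, then $|P|T_+^2\le1$.**

Suppose not, and choose $b$ with $1/T_+<b<|P|^{1/2}$. Since the $t_\tau$ are bounded, for a large fixed $\tau_0$ the products $p_j=\prod_{i=1}^j(-t_{\tau_0+i})$ satisfy $|p_j|\ge Cb^j$ for some $C>0$.

By (5), $w_\tau=(1+T)q_\tau(T)$ for the polynomials $q_1=1$ and $q_{\tau+1}(z)=1-t_{\tau+1}zq_\tau(z)$. Consequently,

$$\frac{q_{\tau_0+j}(z)}{p_jz^j}=q_{\tau_0}(z)+\sum_{i=1}^j\frac1{p_iz^i}.$$

The right side converges locally uniformly on $|z|>1/b$ to a holomorphic function $\Psi$. It is not identically zero, because its Laurent coefficient of $z^{-1}$ is $1/p_1$.

Fix $z_0\in(1/b,T_+)$. The functions $q_\tau(T)$ are bounded in $L^2(\pi)$, so the left side, evaluated at $T$, tends to zero in $L^2$ on $\{T\ge z_0\}$. Hence $\Psi(T)=0$ almost surely on this set. The zeros of $\Psi$ then accumulate at $T_+$, a contradiction.

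**Step 2: an observation about weak limits.**

Suppose $\bar e\in L^2(\pi)$ and $t\in\mathbb R$ satisfy $(1+tT)\bar e=1-t$ and $\|\bar e\|^2\le\mathbb E\bar e$. Then $t\in[0,1]$. Indeed, if $t\ne1$, then $1+tT\neq0$ almost surely, and

$$0\le\langle\bar e,1-\bar e\rangle=t(1-t)\,\mathbb E\frac{1+T}{(1+tT)^2}.$$

Moreover, $\mathbb E\bar e=\mathbb E[(1-t)/(1+tT)]$ is strictly decreasing in $t\in[0,1]$, so it determines $t$.

**Step 3: if $R_\tau\to R$, then $t_\tau$ converges.**

By (7), $\|e_{\tau+2}-e_\tau\|\to0$. Since $\|w_\tau\|$ is bounded below, also $t_{\tau+2}-t_\tau\to0$.

Let $(t,t')$ be a limit point of $(t_\tau,t_{\tau+1})$. Along a further subsequence, $e_\tau$ converges weakly to some $e$, and both $e_{\tau-1}$ and $e_{\tau+1}$ converge weakly to some $e'$. These limits have mean $R$ and squared norm at most $R$, and

$$e=1-t(1+Te'),\qquad e'=1-t'(1+Te).$$

If $t=t'$, Step 2 applies to $(e+e')/2$, so $t$ is determined by $R$.

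If $t\ne t'$, elimination gives $(1-tt'T^2)(e-e')=(t'-t)(1+T)$. Call $P\in\mathbb R$ *exceptional* if $f_P=(1-PT^2)^{-1}$ belongs to $L^2(\pi)$ and $\mathbb E[(1+T)f_P]=0$. Since $\mathbb E(e-e')=0$, the number $tt'$ is exceptional.

Every exceptional $P$ satisfies $PT_+^2>1$, since otherwise $f_P>0$ almost surely. Also,

$$(P-P')f_Pf_{P'}=Pf_P-P'f_{P'}.$$

Distinct exceptional numbers therefore give nonzero orthogonal functions in the separable space $L^2((1+T)\pi)$. There are at most countably many of them.

It follows that the bounded sequence $t_\tau t_{\tau+1}$ has at most countably many limit points. Its increments tend to zero, so these points form an interval. Hence the sequence converges, and by Step 1 its limit is not exceptional. Every limit point $(t,t')$ thus has $t=t'$, with the value determined by $R$.

**Step 4: if $t_\tau\to t$, then (4) holds.**

Step 1 gives $|t|T_+\le1$. On each set $\{T\le z\}$ with $z<T_+$, the recursion $e_{\tau+1}=1-t_{\tau+1}-t_{\tau+1}Te_\tau$ is eventually a uniform contraction with convergent coefficients. So $e_\tau\to\bar e=(1-t)/(1+tT)$ uniformly there.

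Since $\|e_\tau\|\le1$, we have $\bar e\in L^2(\pi)$ and $e_\tau\to\bar e$ weakly. Thus $R_\tau\to\mathbb E\bar e\ge\|\bar e\|^2$, and Step 2 gives $t\ge0$.

If $tT_+<1$, the convergence is uniform on the whole support. Passing to the limit in $e_{\tau+1}\perp w_\tau$ then gives

$$(1-t)\,\mathbb E\frac{1+T}{(1+tT)^2}=0.$$

This forces $t=1$, contradicting $T_+>1$. Therefore $t=1/T_+$, that is, $\alpha_\tau\to2+\lambda/d_+=\lambda/\nu$. The fixed point of (1) for this weight is $g_\nu$, so $\bar e=(g_\star-g_\nu)/h$. This proves the first two limits in (4).

Put $u_\tau=e_\tau-\bar e$. Then

$$u_{\tau+1}+u_\tau=(1-T/T_+)u_\tau+(t-t_{\tau+1})w_\tau.$$

The first term tends to zero in $L^2$, because $u_\tau$ is bounded in $L^2$ and tends to zero uniformly away from $T_+$. The second also tends to zero, which proves the third limit. The fourth follows from $\|u_\tau\|^2\to\mathbb E\bar e-\|\bar e\|^2=\langle\bar e,1-\bar e\rangle>0$.

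Finally, if $\psi_\tau$ converged, then so would $R_\tau$. Steps 3 and 4 would give a positive limit for $\|\psi_{\tau+1}-\psi_\tau\|_\mu$, a contradiction. ∎

### A.5 Proof of Theorem 4.5

We reduce the problem to a scalar inequality, find a region in which that inequality forces convergence, and show that the sequence enters the region.

Put $a=1+\mathbb ET$ and $\varepsilon=a/\mathrm{Var}\,T$. Since $w_1=1+T$, (9) gives $c_2^2=a^2/\mathrm{Var}\,T=a\varepsilon$. Define $x_\tau$ and $K_\tau$ by

$$x_\tau=c_\tau/c_2,\qquad aK_\tau=1+\mathbb E[Te_\tau]/R_\tau.$$

It suffices to show that $x_\tau$ converges in $[0,\infty]$. We claim that, for $\tau\geq2$,

$$|K_\tau-1|\le x_\tau,\qquad x_{\tau+1}(K_\tau+\varepsilon x_{\tau-1}^2)\le x_{\tau-1}\,|K_\tau+\varepsilon x_\tau^2|.\tag{10}$$

The first bound follows from $a(K_\tau-1)R_\tau=\langle T^\circ,e_\tau^\circ\rangle$ and (9). For the second, (9) and (6) give

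$$\mathbb Ew_\tau=aR_\tau(K_\tau+\varepsilon x_\tau^2),$$

$$-\langle w_\tau^\circ,e_{\tau-1}^\circ\rangle=R_\tau+(\mathbb Ew_\tau-1)R_{\tau-1}=aR_\tau R_{\tau-1}(K_\tau+\varepsilon x_{\tau-1}^2).$$

Bound the inner product by $\|w_\tau^\circ\|R_{\tau-1}c_{\tau-1}$, multiply by $c_{\tau+1}$, and use (9) again. This proves (10).

Call $M\in(0,1)$ *admissible* if $M\le4/5$ or $\varepsilon M^2\le1-M$.

**Lemma A.1.** *Let $M$ be admissible. Suppose some pair $(H,L)=(x_{\tau-1},x_\tau)$ satisfies $L\le\min\{H,M\}$, and either $H\le M$ or $\varepsilon HM\ge1+L$. Then the sequence $(x_j)$ converges.*

*Proof.* Put $K_\pm=1\pm M$ and

$$\Phi(x)=x\,\frac{K_++\varepsilon x^2}{K_-+\varepsilon x^2}.$$

With $s=\varepsilon x^2$,

$$\frac{x\Phi'(x)}{\Phi(x)}=1+\frac{2s}{K_++s}-\frac{2s}{K_-+s}=\frac{s^2+(2-4M)s+1-M^2}{(K_++s)(K_-+s)}.$$

The middle expression is positive if $s\le K_-$. If $M\le1/2$, the last numerator is positive. If $1/2<M\le4/5$, its discriminant $4M(5M-4)$ is nonpositive. Thus $\Phi$ is strictly increasing on $[0,M]$ for every admissible $M$.

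For $0\le L\le H\le M$ with $H>0$, define

$$\Gamma(L,H)=H\max\Big\{\frac{K_++\varepsilon L^2}{K_++\varepsilon H^2},\ \frac{\Phi(L)}{\Phi(H)}\Big\}.$$

This function is continuous, and $\Gamma(L,H)\le H$ with equality only if $L=H$.

Consider a strictly increasing run $L=x_\tau<x_{\tau+1}<\cdots$ following a pair as in the lemma. We show that all its terms are at most $\Gamma(L,H')$, where $H'=\min\{H,M\}$.

By (10), $H>0$ and

$$x_{\tau+1}\le\frac{K_\tau+\varepsilon L^2}{K_\tau/H+\varepsilon H}.$$

If $H>M$, then $K_\tau\le1+L\le\varepsilon HM$, so replacing $H$ by $M$ does not increase the denominator. Since $L\le H'$ and $0<K_\tau\le K_+$, we get

$$x_{\tau+1}\le H'\frac{K_++\varepsilon L^2}{K_++\varepsilon H'^2}.\tag{11}$$

If $L=0$, then (10) gives $x_{\tau+2}=0$ and the run ends. Otherwise let $u(x)=K_-/x+\varepsilon x$. As long as $x_{j-1}<x_j\le H'$, we have $K_j\ge K_-$, and (10) gives

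$$x_{j+1}\le x_j\,\frac{u(x_j)}{u(x_{j-1})}.$$

If the run continues, then $u(x_j)>u(x_{j-1})$, so convexity gives $u(x_j)\le u(H')$. Telescoping and using (11),

$$x_{j+1}\le x_{\tau+1}\frac{u(x_j)}{u(L)}\le x_{\tau+1}\frac{u(H')}{u(L)}\le H'\frac{\Phi(L)}{\Phi(H')}\le H'.$$

Induction proves the bound on the run. Applying it to successive runs shows that $x_j\le M$ for all $j\ge\tau$.

If the sequence is eventually monotone, we are done. Otherwise it has infinitely many finite maximal strictly increasing runs. Let $L_i$ and $P_i$ be the first and last terms of run $i$, and $H_i$ the term preceding it. For large $i$,

$$P_i\le\Gamma(L_i,H_i)\le H_i\le P_{i-1}.$$

So $P_i$ and $H_i$ have a common limit $x$. If $x>0$, each limit point $L$ of $L_i$ satisfies $\Gamma(L,x)=x$, and hence $L=x$. If $x=0$, then also $L_i\to0$. All terms between the ends of runs $i-1$ and $i$ lie in $[L_i,P_{i-1}]$, so $x_j\to x$. ∎

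**Case 1 of the theorem: $\varepsilon\ge20/7$.**

Take $M=4/5$, so that $\varepsilon M^2>1+M$. We may assume the sequence is not eventually monotone. Then $H=x_{\tau-1}\ge L=x_\tau<x_{\tau+1}$ for some $\tau$.

Since $K_\tau+\varepsilon L^2\ge1-L+\varepsilon L^2>0$, (10) implies $(H-L)(K_\tau-\varepsilon HL)>0$. Thus $\varepsilon L^2<1+L$, and so $L<M$. If $H>M$, then $\varepsilon HM>1+L$. Lemma A.1 applies.

If $T_+\le3/2$ and $m=\mathbb ET$, then $\mathrm{Var}\,T\le m(3/2-m)\le\frac7{20}(1+m)$, as asserted.

**Case 2 of the theorem: the isotropic model.**

By (3), $\pi$ has density proportional to

$$\frac{\sqrt{(d_+-d)(d-d_-)}}{(d+\lambda_\star)(d+\lambda)^2}.$$

Change variables to $S=1+T=\frac\lambda{\lambda_\star}\frac{d+\lambda_\star}{d+\lambda}$, with endpoints $s_\pm=S(d_\pm)\ge1$. We have $\mathrm dS/\mathrm dd\propto(d+\lambda)^{-2}$ and $|s_\pm-S|\propto|d_\pm-d|/(d+\lambda)$. So $S$ has density proportional to $\sqrt{(s_+-s)(s-s_-)}/s$.

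Its moments are therefore given by (8), with $a=\mathbb ES$ as before and $\sqrt a-\sqrt b\ge1$. Since $\mathrm{Var}\,T=ab$, we have $\varepsilon=1/b$.

Now $t_2=1/(a+b)$ and $w_2=t_2W$, where $W=S(a+b+1-S)$. By (8),

$$\mathbb EW=a,\qquad\mathbb EW^2=a\big(a+b+ab(a+b-2)\big).$$

It follows that

$$c_2^{-2}=\frac ba,\qquad c_3^{-2}=\frac ba\big((a-1)^2+ab\big).$$

The example in Section 4.5 has $a=9/4$ and $b=1/4$.

Since $a\ge(1+\sqrt b)^2$,

$$x_3^{-2}=(a-1)^2+ab\ge b\big[(\sqrt b+2)^2+(\sqrt b+1)^2\big]\ge2b(\sqrt b+\tfrac32)^2.$$

Thus $x_2=1$ and

$$L:=x_3\le\frac{\varepsilon}{\sqrt2\,(1+\frac32\sqrt\varepsilon)}.\tag{12}$$

The right side increases with $\varepsilon$. At $\varepsilon=\frac13,1,\frac95,\frac{20}7$, it is less than $\frac17,\ 0.29,\ 0.43,\ 0.6$, respectively. By Case 1 we may assume $\varepsilon<20/7$.

If $\varepsilon\ge9/5$, then (12) gives $L<0.6$ and $L\le0.24\,\varepsilon$. Hence $1+L\le\frac45\varepsilon$, and Lemma A.1 applies to $(x_2,x_3)$ with $M=4/5$.

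Suppose now that $\varepsilon<9/5$. By (10),

$$x_4\le Y:=\frac{1+L+\varepsilon L^2}{1+L+\varepsilon}<1.$$

Since $L<0.43$, we have $L+2L^2+\varepsilon L^3\le1$, which is equivalent to $Y(1+\varepsilon L)\le1$. Therefore $K_4\ge1-x_4\ge\varepsilon x_3x_4$. If $x_4>x_3$, this and (10) give $x_5\le x_4$.

So one of the pairs $(x_3,x_4)$ and $(x_4,x_5)$ is nonincreasing. To apply Lemma A.1, it remains to find an admissible $M\ge\max\{L,Y\}$.

*If $1/3\le\varepsilon<9/5$, take $M=4/5$.* The inequality $Y\le4/5$ is equivalent to $(1+L)/\varepsilon+5L^2\le4$. By (12), $L/\varepsilon<0.38$. The left side is at most $3+0.38+5(0.29)^2<4$ for $\varepsilon\le1$, and at most $1+0.38+5(0.43)^2<4$ for $\varepsilon\ge1$.

*If $\varepsilon<1/3$, take $M=Y$.* Here $Y>3/4>L$. The condition $\varepsilon Y^2\le1-Y$ is equivalent to

$$L+2L^2+L^3+\varepsilon L^2(3+2L+\varepsilon L^2)\le\varepsilon.$$

Since $L<1/7$, the left side is at most $L(1+4L)$. Also $1+4L\le1+2\sqrt2\,\varepsilon\le\sqrt2(1+\frac32\sqrt\varepsilon)$, so the condition follows from (12). ∎

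### A.6 Proof of Proposition 4.6

Recursion (5) is defined for every law of $T$ on $[0,\Sigma]$, and its denominators never vanish. So $t_5$ is a continuous function of finitely many moments of that law. For a point mass, $e_2=0$ and $t_5=1$.

Now take the law $\frac15\delta_0+\frac45\delta_\Sigma$. Then $w_\tau=1$ at $T=0$. Its value $\omega_\tau$ at $T=\Sigma$ satisfies

$$\omega_1=1+\Sigma,\qquad t_{\tau+1}=\frac{1+4\omega_\tau}{1+4\omega_\tau^2},\qquad\omega_{\tau+1}=1+\Sigma\,\frac{1-\omega_\tau}{1+4\omega_\tau^2}.$$

As $\Sigma\to\infty$, we obtain in turn $\omega_2\to3/4$, $\omega_3/\Sigma\to1/13$ and $\omega_4\to-9/4$. Fix $\Sigma$ large enough that $t_5<0$.

Approximate this law and a point mass by laws with densities on $(0,\Sigma)$, preserving the signs of $t_5$. Some mixture of the two approximations has $t_5=0$. For this mixture, $e_5=1=e_1$, while $R_2<1$.

Finally, choose $\lambda/\lambda_\star>1+\Sigma$, pull the mixture back under $d\mapsto T(d)$ to obtain $\pi$, and set $\mu=\pi/h^2$. ∎

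### A.7 Proof of Theorem 5.1

**Coordinates.** Let $(d_i,\mathbf v_i)$, $i=1,2$, be the two eigenpairs, and let $a_i=d_i/(d_i+\lambda)\in(0,1)$. Define

$$u_{i,\tau}=\frac{\mathbf v_i^\top(\mathbf y^{(1)}-\mathbf y^{(\tau)})}{(1-a_i)\mathbf v_i^\top\mathbf y}.$$

With $\xi_\tau=1-\alpha_\tau$, equation (1) gives $u_{i,1}=0$ and $u_{i,\tau+1}=\xi_{\tau+1}a_i(1+u_{i,\tau})$. Make the invertible change of variables

$$U=10\,\frac{u_1-u_2}{a_1-a_2},\qquad V=200\,\frac{u_1/a_1-u_2/a_2}{a_1-a_2}.$$

The recursion becomes

$$(U_{\tau+1},V_{\tau+1})=10\,\xi_{\tau+1}\Big(1+\frac{a_1+a_2}{10}U_\tau-\frac{a_1a_2}{200}V_\tau,\ \ 2U_\tau\Big).\tag{13}$$

Model $\tau$ predicts $\mathbf v_i^\top\mathbf y^{(\tau)}$ at the input $\mathbf X^\top\mathbf v_i$. Every linear form in $(U_\tau,V_\tau)$ is therefore the difference between the predictions of models $1$ and $\tau$ at a fixed input. By completing squares, any quadratic function of $(U,V)$ with positive definite leading part is, up to an additive constant, the validation error on two suitable points.

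**The validation set.** Put

$$Q_0(\zeta)=1+(2-\zeta)^2,\qquad\Lambda(\zeta)=\frac{a_1+a_2}{10}-\frac{a_1a_2}{200}\zeta,\qquad Q(\zeta)=Q_0(\zeta)-(3-\zeta)\Lambda(\zeta).$$

The bounds $1\le Q_0$, $(3-\zeta)^2\le2Q_0$ and $\zeta^2\le5Q_0$ give $0.7Q_0\le Q\le1.3Q_0$ on $\mathbb R$. So the quadratic form $U^2Q(V/U)$ is positive definite. Choose the validation error to be

$$U^2Q(V/U)-2(3U-V)+\text{const}.$$

On the line $V=\zeta U$, it is minimized at $U=(3-\zeta)/Q(\zeta)$, with value $\text{const}-(3-\zeta)^2/Q(\zeta)$. At this point, $1+U\Lambda(\zeta)=Q_0(\zeta)/Q(\zeta)$. By (13), the slopes $\zeta_\tau=V_\tau/U_\tau$ satisfy

$$\zeta_2=0,\qquad\zeta_{\tau+1}=F(\zeta_\tau),\qquad F(\zeta)=\frac{2(3-\zeta)}{Q_0(\zeta)}.$$

On $[0,1+\sqrt2]$, the function $F$ increases from $6/5$ to its maximum $1+\sqrt2$ at $3-\sqrt2$, and then decreases to $1$. It therefore maps this interval onto $[1,1+\sqrt2]$. For $\tau\ge2$, we obtain

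$$U_\tau=\frac{F(\zeta_\tau)Q_0(\zeta_\tau)}{2Q(\zeta_\tau)}\in[0.38,\ 1.73].$$

Since $\xi_2=U_2/10$ and $\xi_{\tau+1}=U_{\tau+1}Q(\zeta_\tau)/(10Q_0(\zeta_\tau))$, all $\xi_\tau$ lie in $(0,1/4)$. This proves part 1.

**The tent map.** The substitution $z=(\zeta-1)/(2-\zeta)$ maps $[1,2]$ onto $[0,\infty]$. It sends $\zeta_3=6/5$ to $z_3=1/4$ and conjugates $F$ to

$$f(z)=-\tfrac12(z+4+2/z).$$

The map $f$ sends each of $[0,\sqrt2]$ and $[\sqrt2,\infty]$ monotonically onto $[-\infty,-2-\sqrt2]$, and sends that interval monotonically onto $[0,\infty]$.

For $P(z)=z(z^2+4z+2)$, direct calculation gives $f'(z)^2P(z)=-2P(f(z))$. Define the homeomorphism

$$\Theta:[0,\infty]\to[0,1],\qquad\Theta(z)=\frac{\int_z^\infty P(s)^{-1/2}\,\mathrm ds}{\int_0^\infty P(s)^{-1/2}\,\mathrm ds}.$$

Then $\Theta\circ f\circ f\circ\Theta^{-1}$ fixes $0$ and has two branches of slope $\pm2$, each onto $[0,1]$. It is the tent map. The validation predictions are a continuous injective function of $\zeta\in[1,2]$, which proves part 2.

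**The orbit.** If a rational $z$ has negative $2$-adic valuation, then the valuation of $f(z)$ is smaller by exactly one. Since $z_3=1/4$, the points $\Theta(z_{2j+1})$, $j\ge1$, are distinct.

Suppose their set $\Omega$ of accumulation points were finite. It is forward invariant, and the distances $\delta_j$ from these points to $\Omega$ tend to zero. The tent map doubles all sufficiently small distances to a given point, so $\delta_{j+1}=2\delta_j$ for large $j$. This forces $\delta_j=0$ eventually, contradicting distinctness. Hence $\zeta_{2j+1}$ has infinitely many accumulation points.

The validation error at step $\tau$ and the weight $\alpha_{\tau+1}$ are rational functions of $\zeta_\tau$ without poles in $[1,2]$. The first is visibly nonconstant. If the second were constant, the recursion for $u_{i,\tau}$ would eventually be a fixed contraction, and $\zeta_\tau$ would converge. Both functions are therefore finite-to-one, which proves part 3. ∎
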